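# Confidence Intervals for an Arbitrary Regression Function under Indecomposable Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for the conditional mean and variance at a random covariate when the regression function is completely arbitrary. Only the noise is restricted: the variance function is bounded below and lies in a totally bounded class, and the standardized errors share an unknown law $F$ with bounded fourth moment.

We show that honest intervals of vanishing length exist if and only if $F$ is indecomposable, that is, not the law of a sum of two independent nonconstant variables. One procedure, which does not know $F$, has finite-sample coverage throughout the model and shrinks for every indecomposable $F$.

We then consider indecomposable laws with mass of order $t^a$ and $t^b$ within distance $t$ of the two ends of their support. If $a+b<2$, the length is bounded, up to logarithms, by the estimation error of any pilot fit plus the entropy rate of the variance class. If $a+b>2$, the best length can decay arbitrarily slowly. In the first case, dense ReLU networks yield intervals that shrink at their own rate of convergence and remain valid when the model for the mean is false.

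**Keywords:** Honest inference, variance estimation, arithmetic of probability laws, deep learning.

## 1 Introduction

The residuals of a regression fit contain both the noise and the part of the signal that the fit missed. A confidence statement about the regression function has to separate the two. This is usually done by assuming that the signal is smooth or structured. We ask when it can be done through assumptions on the noise alone.

Specifically, we observe independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, where
$$
Y=f^*(X)+\sqrt{g^*(X)}\,\varepsilon,\qquad \varepsilon\sim F\text{ independent of }X,\qquad \mathbb E\varepsilon=0,\quad \mathbb E\varepsilon^2=1. \tag{1}
$$
We seek intervals $C_n(\cdot)$ such that $\mathbb P(f^*(X)\in C_n(X))\ge1-\alpha$ for a new covariate $X$, and likewise for $g^*(X)$.

Our starting point is the interval of Madrid Padilla et al. (2024). They fit $f^*$ and $g^*$ with dense ReLU networks, resample standardized residuals from one pooled distribution, and subtract the estimated noise level from a held-out prediction error. Their Theorem 5 concerns an interval that involves the unknown number $\mathbb E g^*(X)$. Their Corollary 3 removes the unknown quantities by assuming that both networks converge, and gives a half-length of at least $1/(100\log^s n)$ for a fixed $s$.

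Two ingredients of that construction concern only the noise: a structured variance function, and a common law for the standardized errors. Can these two ingredients certify a short interval with no assumption on $f^*$? To our knowledge, this question has not been studied.

The known results for arbitrary $f^*$ are discouraging. Barber (2020) and Lee and Barber (2021) showed that distribution-free intervals cannot shrink when $X$ is nonatomic and $Y$ is noisy; see also Angelopoulos et al. (2024, Theorem 11.5). With Gaussian errors of known variance, honest confidence balls have radius at least of order $n^{-1/4}$ (Li, 1989). If the variance is only known to lie in a fixed interval, the radius does not vanish (Baraud, 2004, Theorem 3.1). Even over smoothness classes, bands with average coverage adapt only over a limited range (Cai et al., 2014). Ohn (2026) gives a related obstruction for neural networks.

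Minimax theory for variance estimation also relies on a smooth mean, from Wang et al. (2008) to Aronow and Lopatto (2026) and Dobriban et al. (2026). So do estimators that exploit a sharp boundary of the error law, such as that of Jirak et al. (2014).

Our answer comes from the arithmetic of probability laws (Linnik and Ostrovskii, 1977). A nondegenerate law is *decomposable* if it is the convolution of two nondegenerate laws, and *indecomposable* otherwise. Gaussian and uniform laws are decomposable, but indecomposable laws are generic in the sense of Baire category (Parthasarathy et al., 1962). The closest statistical use of this notion that we know is by Delaigle and Hall (2016), who impose a condition of this kind on the signal to identify a deconvolution model. Here it concerns the noise, and coverage never depends on it.

### 1.1 Summary of results

1. **Coverage.** We construct intervals for $f^*(X)$ and $g^*(X)$ that are valid at every sample size, for every measurable $f^*$, every covariate distribution and every error law in the model (Theorem 1).

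2. **Dichotomy.** These intervals shrink whenever $F$ is indecomposable. If $F$ is decomposable and $\alpha$ is small, no honest interval shrinks, even at $f^*=0$ (Theorem 2). For Gaussian errors we find the optimal limiting length (Proposition 1).

3. **Oracle length.** If $F$ is indecomposable with edge exponents $a+b<2$, the length adapts to the actual error of the pilot fit (Theorem 3). The threshold $2$ is sharp (Theorem 4). The main tool is a nearly linear stability bound for approximate factorizations of $F$ (Lemma 3).

4. **Dense ReLU networks.** For such errors and hierarchical $f^*$ and $g^*$, the length is of the order of the root mean squared rate of the networks, up to logarithms (Corollary 1).

### 1.2 Notation

We write $P$ for the law of $(X,Y)$, $P_X$ for that of $X$, and $\|\cdot\|_2$ for the $\mathcal L_2(P_X)$ norm. For an interval $J$, $|J|$ is its length and $J^\delta$ is its closed $\delta$-neighborhood. A *grid interval* is an interval $[u,v)$ with endpoints in $n^{-1}\mathbb Z\cup\{\pm\infty\}$. We write $u\lesssim v$ if $u\le Cv$ for a constant $C$.

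### 1.3 Outline

Section 2 describes the model and the intervals. Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The model

Fix $0<\sigma_0<\sigma_1$ and $\kappa<\infty$. Let $\mathcal G$ be a class of measurable functions $[0,1]^d\to[\sigma_0^2,\sigma_1^2]$ with two properties.

- **(G1)** $\mathcal G$ is totally bounded in the supremum norm.
- **(G2)** If $g\in\mathcal G$, $0<v<1$ and $vg\ge\sigma_0^2$, then $vg\in\mathcal G$.

Examples are the constants, a Lipschitz ball, and a hierarchical composition class, each restricted to this range. Property (G2) is used only for lower bounds.

Let $\mathcal M$ be the set of all laws of the form (1) with $g^*\in\mathcal G$ and $\|g^*\|_\infty^2\,\mathbb E\varepsilon^4\le\kappa$. The function $f^*$ and the law $P_X$ are arbitrary. For $Q\in\mathcal M$, let $f_Q$ and $g_Q$ denote its mean and variance functions.

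A possibly randomized interval is *honest* if its coverage is at least $1-\alpha$ under every member of $\mathcal M$. We call $P\in\mathcal M$ *regular* if $P_X$ is nonatomic and $g^*\ge2\sigma_0^2$. Thus a regular law has no replicated covariates, and $\sigma_0^2$ is only a rough lower bound for its variance.

By (G1), we can choose $\delta_n\to0$ and $\delta_n$-nets $\mathcal G_n\subset\mathcal G$ in the supremum norm such that
$$
\log|\mathcal G_n|+\log n\le n\delta_n^2 .
$$
In the homoscedastic case, where $\mathcal G$ consists of constants, we can take $\delta_n\asymp\sqrt{\log n/n}$.

### 2.2 Confidence intervals

Suppose that we have two independent samples of size $n\ge2$. The idea is to keep every model that explains the held-out residuals and to guard against the worst of them, in the spirit of Donoho (1988).

**Step 1.** From the first sample, compute pilot estimators $\hat f$ and $\hat g$, with $\hat g$ clipped to $[\sigma_0^2,\sigma_1^2]$. Any method whose output lies in a countable set is allowed, for instance networks with rational weights.

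**Step 2.** For $\bar g\in\mathcal G_n$, define
$$
R(x,y)=\frac{y-\hat f(x)}{\sqrt{\hat g(x)}},\qquad \rho_{\bar g}(x)=\sqrt{\frac{\bar g(x)}{\hat g(x)}} .
$$
Let $\mathcal A$ consist of the sets $\{\rho_{\bar g}\in I,\ R\in J\}$, where $\bar g\in\mathcal G_n$ and $I,J$ are grid intervals.

**Step 3.** Let $P_n$ be the empirical measure of the second sample, and set
$$
\widehat{\mathcal M}=\Big\{Q\in\mathcal M:\ \sup_{A\in\mathcal A}\big|\sqrt{Q(A)}-\sqrt{P_n(A)}\big|\le\eta_n\Big\},\qquad
\eta_n^2=\frac4n\log\frac{8n(2n+1)^4|\mathcal G_n|}{\alpha}.
$$
Notice that $\eta_n\lesssim\delta_n$ for fixed $\alpha$.

**Step 4.** Let $\hat\Delta_f$ be the smallest $\Delta\in[0,\infty]$ such that
$$
Q\big(|f_Q(X)-\hat f(X)|>\Delta\big)\le\alpha-\alpha/n\qquad\text{for all }Q\in\widehat{\mathcal M}.
$$
Define $\hat\Delta_g$ in the same way from $|g_Q-\hat g|$. Report $[\hat f(X)\pm\hat\Delta_f]$ and $[\hat g(X)\pm\hat\Delta_g]$.

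The half-lengths are measurable, since they depend on the data only through the pilot and the grid cells that contain the observations.

## 3 Theory

Throughout, we write
$$
r_n=\|\hat f-f^*\|_2+\|\hat g-g^*\|_2+\delta_n .
$$

### 3.1 Coverage and vanishing length

**Theorem 1. [Coverage].** *For every $n\ge2$ and every choice of pilot, both intervals of Section 2.2 are honest.*

The next result identifies the error laws for which honest intervals can be informative.

**Theorem 2. [Dichotomy].** *Let $P\in\mathcal M$ have error law $F$.*

*(a) If $F$ is indecomposable and $r_n\to0$ in probability, then $\hat\Delta_f+\hat\Delta_g\to0$ in probability, for every $\alpha\in(0,1)$.*

*(b) If $F$ is decomposable and $P$ is regular, there is $c>0$, depending only on $F$ and $\sigma_0$, such that every honest interval for $f^*(X)$ or for $g^*(X)$ satisfies*
$$
\mathbb P\big(|C_n(X)|\ge c\big)\ge1-\alpha/c\qquad\text{for all }n\text{ and }\alpha .
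$$

A pilot with $r_n\to0$ requires no smoothness. Partitioning estimates of $\mathbb E(Y|X)$ and $\mathbb E(Y^2|X)$ provide one whenever $\mathbb EY^4<\infty$ (Györfi et al., 2002, Theorem 4.2). Hence, at any regular $P$ with $\mathbb EY^4<\infty$, honest intervals of vanishing length exist at all confidence levels if and only if $F$ is indecomposable. The answer does not depend on $f^*$.

The simulations of Madrid Padilla et al. (2024) use Gaussian and uniform errors. By part (b), our assumptions on the noise cannot replace assumptions on the mean for those laws. In the Gaussian case the loss can be computed exactly.

**Proposition 1. [Gaussian errors].** *Let $P\in\mathcal M$ have $F=N(0,1)$, nonatomic $P_X$ and $g^*\equiv\sigma^2>\sigma_0^2$. Put $\Delta^*=\Phi^{-1}(1-\alpha/2)\sqrt{\sigma^2-\sigma_0^2}$, where $\Phi$ is the standard normal distribution function. Every honest interval for $f^*(X)$ has expected length at least $2\Delta^*$. If $\hat g$ is constant and $r_n\to0$ in probability, then $\hat\Delta_f\le\Delta^*+o_{\mathbb P}(1)$.*

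**Remark 1.** Theorem 2(a) fails if we drop the lower bound on the variance, the restriction (G1), or the independence of $\varepsilon$ and $X$. Counterexamples are given in Section A.2.

### 3.2 Oracle length

Rates of convergence depend on the behavior of $F$ at the ends of its support.

**Definition 1.** Let $Z\sim F$ be bounded, and let $z_-<z_+$ be the extreme points of its support. For $a,b\ge0$, we say that $F$ has *edges of order $(a,b)$* if there are $c_0,h_0>0$ such that, for $0<t\le h_0$ and $0\le h\le h_0$,
$$
\mathbb P(Z-z_-\le t)\ge t^a/c_0,\qquad \mathbb P(h\le Z-z_-\le h+t)\le c_0\,t\,(h+t)^{a-1}, \tag{2}
$$
and the same holds for $z_+-Z$ with $b$ in place of $a$.

Nothing is required in the interior of the support. The exponent $0$ corresponds to an atom.

**Theorem 3. [Oracle length].** *Let $F$ be indecomposable, with edges of order $(a,b)$ and $a+b<2$. There are $C$ and $n_0$ such that, for every $P\in\mathcal M$ with error law $F$, every pilot and every $n\ge n_0$, with probability at least $1-\alpha/n$,*
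$$
\hat\Delta_f+\hat\Delta_g\le C(\log n)^{8/(2-a-b)}\Big(\|\hat f-f^*\|_2+\|\hat g-g^*\|_2+\delta_n\Big).
$$
*The constant $C$ depends only on $F,\sigma_0,\sigma_1,\kappa,\alpha$. The threshold $n_0$ depends also on $(\delta_n)$.*

The procedure uses neither $F$ nor $(a,b)$. After standardization, Theorem 3 applies to the following laws.

- The Beta$(a,b)$ laws with $a+b<2$, including the arcsine law. Their indecomposability is classical (Encyclopedia of Mathematics).
- Every indecomposable law with finite support.
- Every law obtained by clipping a variable with bounded density so that an atom appears at each end.

To verify the last example, note that both factors of such a law must have atoms at both of their own endpoints. If both were nondegenerate, the convolution would have at least three atoms. Thus Gaussian errors allow no shrinking interval, whereas Gaussian errors clipped at any fixed level allow intervals of oracle length. The constants in Theorem 3 depend on that level.

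**Remark 2.** In the homoscedastic case, the remainder $\delta_n$ is optimal up to logarithms. Suppose that $P$ is regular, $F$ is bounded, the fourth moment constraint is strict and $\alpha<1/2$. Replace $F(dz)$ by $(1+\theta z)F(dz)$, where $|\theta|=c/\sqrt n$ and $\theta\,\mathbb E\varepsilon^3\le0$. For small $c$, this gives a member of $\mathcal M$ with mean $f^*+\theta\sqrt{g^*}$, at $\chi^2$-divergence $\theta^2$ from $P$. An honest interval must contain both means with probability bounded away from zero.

For laws with $a+b<2$, Theorems 2 and 3 leave only two possibilities: honest intervals either do not shrink or have oracle length. Above the threshold this is no longer true.

**Theorem 4. [Sharpness].** *Let $a,b>0$ with $a+b>2$, or let $a=b=1$. For every positive sequence $\tau_n\to0$ there is an indecomposable $F$, with edges of order $(a,b)$, that has the following property. At every regular $P\in\mathcal M$ with error law $F$, every sequence of honest intervals for $f^*(X)$ satisfies*
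$$
\limsup_{n\to\infty}\ \mathbb P\big(|C_n(X)|\ge\tau_n\big)\ge\tfrac12-\alpha .
$$

### 3.3 Dense ReLU networks

Let $\mathcal H(l,\mathcal P)$ be the hierarchical composition class of Kohler and Langer (2021). Its members are compositions of depth $l$ of $K$-variate, $p$-smooth functions, with $(p,K)$ in a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$. We fix a bound on the Hölder norms of the components, and put
$$
\phi_n=\max_{(p,K)\in\mathcal P_1}n^{-2p/(2p+K)},\qquad \psi_n=\max_{(p,K)\in\mathcal P_2}n^{-2p/(2p+K)} .
$$
Suppose that $f^*\in\mathcal H(l_1,\mathcal P_1)$, $g^*\in\mathcal H(l_2,\mathcal P_2)$ and the errors are bounded. By Theorem 2 and Corollary 1 of Madrid Padilla et al. (2024), their clipped least squares networks, with the architectures given there, satisfy
$$
\|\hat f-f^*\|_2^2+\|\hat g-g^*\|_2^2=O_{\mathbb P}\big(\mathrm{poly}(\log n)(\phi_n+\psi_n)\big). \tag{3}
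$$

**Corollary 1. [Dense ReLU intervals].** *Let $\mathcal G$ consist of the members of $\mathcal H(l_2,\mathcal P_2)$ with values in $[\sigma_0^2,\sigma_1^2]$, and use these networks as the pilot. The intervals are honest over $\mathcal M$, where $f^*$ is arbitrary. If in addition $f^*\in\mathcal H(l_1,\mathcal P_1)$ and $F$ is as in Theorem 3, then*
$$
\hat\Delta_f+\hat\Delta_g=O_{\mathbb P}\big(\mathrm{poly}(\log n)(\phi_n^{1/2}+\psi_n^{1/2})\big).
$$

For these errors, the logarithmic length in Corollary 3 of Madrid Padilla et al. (2024) becomes polynomial, and coverage no longer requires the networks to converge. If $p>K/2$ for all components, the length is also of smaller order than the barrier $n^{-1/4}$ that holds for Gaussian confidence balls with known variance.

## 4 Conclusion

A structured variance and a common error law can replace all assumptions on the mean exactly when the error law is indecomposable. If its edges also satisfy $a+b<2$, the resulting intervals adapt to the accuracy of any fit.

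These results are information-theoretic. Step 4 optimizes over an infinite-dimensional set, and we give no efficient algorithm for it. The constant in Theorem 3 comes partly from a compactness argument and is not explicit. We do not claim that $\delta_n$ is the best remainder for heteroscedastic classes. On the line $a+b=2$, we have treated only $a=b=1$.

## References

Angelopoulos, A. N., Barber, R. F. and Bates, S. (2024). Theoretical foundations of conformal prediction. arXiv:2411.11824.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32, 528–551.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14, 3487–3524.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

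Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109, 1054–1070.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41, 405–414.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B* 78, 231–252.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Encyclopedia of Mathematics. Indecomposable distribution. EMS Press.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42, 1970–2002.

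Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49, 2231–2249.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17, 1001–1008.

Linnik, Yu. V. and Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors.* Amer. Math. Soc.

Madrid Padilla, C. M., Madrid Padilla, O. H., Kei, Y. L., Zhang, Z. and Chen, Y. (2024). Confidence interval construction and conditional variance estimation with dense ReLU networks. arXiv:2412.20355.

Ohn, I. (2026). Adaptive deep credible sets. arXiv:2612.34116.

Parthasarathy, K. R., Ranga Rao, R. and Varadhan, S. R. S. (1962). On the category of indecomposable distributions on topological groups. *Trans. Amer. Math. Soc.* 102, 200–217.

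van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.

## Appendix A: Proofs

### A.1 Auxiliary lemmas

**Lemma 1.** *Conditionally on the first sample, the event $\Omega_n=\{P\in\widehat{\mathcal M}\}$ has probability at least $1-\alpha/n$. On $\Omega_n$, every $Q\in\widehat{\mathcal M}$ satisfies*
$$
\sup_{A\in\mathcal A}\big|\sqrt{Q(A)}-\sqrt{P(A)}\big|\le2\eta_n. \tag{4}
$$

*Proof.* We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1). If $\mathcal A$ picks out at most $N$ subsets of any $2n$ points, then each of
$$
\sup_{A\in\mathcal A}\frac{P(A)-P_n(A)}{\sqrt{P(A)}},\qquad \sup_{A\in\mathcal A}\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}
$$
exceeds $2\sqrt{\log(4N/\beta)/n}$ with probability at most $\beta$. Here $N\le|\mathcal G_n|(2n+1)^4$. Take $\beta=\alpha/(2n)$ and use $|\sqrt u-\sqrt v|\le|u-v|/\sqrt{u\vee v}$. Then (4) follows from the triangle inequality. ∎

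The next lemma adapts Lemma 1 of Barber (2020) to a restricted model.

**Lemma 2.** *Let $P_X$ be nonatomic, let $W$ be a real random variable, and let $\Gamma(\cdot\,|x,w)$ be a Markov kernel with mean $m(x,w)$. Suppose that $C_n$ covers the conditional mean with probability at least $1-\alpha$ under every law $P_X(dx)\Gamma(dy|x,w(x))$, where $w(\cdot)$ is measurable and takes finitely many values in the support of $W$.*

*Draw the data from $P_X(dx)\,\mathbb E\,\Gamma(dy|x,W)$, and let $X\sim P_X$, $W$ and the data be independent. Then*
$$
\mathbb P\big(m(X,W)\in C_n(X)\big)\ge1-\alpha .
$$
*The same statement holds with variances in place of means.*

*Proof.* Partition $[0,1]^d$ into $N$ cells of $P_X$-measure $1/N$. Let $w(\cdot)$ equal an independent copy of $W$ on each cell, and average the coverage inequality over these copies. Suppose that the $2n+1$ covariates lie in distinct cells. Given the covariates, the responses and $w(X)$ then have the joint law described in the statement. The cells fail to be distinct with probability at most $(2n+1)^2/N$. Let $N\to\infty$. ∎

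We now prove the stability bound behind Theorem 3. If $U+V$ has sharp edges, each summand has a lower and an upper edge of its own. Pairing the upper edge of one summand with the lower edge of the other puts too much mass inside the support, unless one summand is nearly constant. Comparing extreme points in this way is a classical route to indecomposability. Our task is to make it quantitative when the edges are blurred by an error that is controlled only in $\mathcal L_2$.

**Lemma 3.** *Let $F$ be as in Theorem 3, and let $M\ge1$ and $0<\delta\le1$. Let $S_0=\mu+\lambda Z$, where $Z\sim F$ is independent of $(\mu,\lambda)$, and*
$$
\lambda\ge1/M,\qquad \mathbb E\mu^2+\mathbb E(\lambda-1)^2\le\delta^2 .
$$
*Let $S=U+V$, where $U$ and $V$ are independent, $\mathbb EV=0$, $\mathbb EV^2\ge1/M$ and $\mathbb EV^4\le M$. Suppose that, for every interval $J$,*
$$
\sqrt{\mathbb P(S\in J)}\le\sqrt{\mathbb P(S_0\in J^\delta)}+\delta,\qquad
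\sqrt{\mathbb P(S_0\in J)}\le\sqrt{\mathbb P(S\in J^\delta)}+\delta. \tag{5}
$$
*Then, with $\gamma=3/(2-a-b)$ and a constant $C$ depending only on $F$ and $M$,*
$$
\mathbb E(|U|\wedge1)+\big|\sqrt{\mathbb EV^2}-1\big|\le C\delta\log^\gamma(e/\delta).
$$

*Proof.* All constants depend only on $F$ and $M$. The left side is bounded, so we may assume that $\delta$ is small. We may also assume $h_0\le1$. Put $h_1=h_0/8$, $\ell=\log(e/\delta)$ and $z^*=\max(|z_-|,|z_+|)$. The variable $D=|\mu|+z^*|\lambda-1|$ is independent of $Z$ and satisfies $|S_0-Z|\le D$ and $\mathbb ED^2\lesssim\delta^2$.

**Step 1. Qualitative stability.** Consider any sequence of instances with $\delta\to0$. By (5), $S$ converges in law to $F$. Since $V$ is tight, so is $U$. Any subsequential limit gives a factorization $U_\infty+V_\infty\sim F$. By the fourth moment bound, $V_\infty$ is centered with variance at least $1/M$. Indecomposability forces $U_\infty$ to be constant, hence zero. So $U\to0$ in probability and $V$ converges in law to $F$.

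Consequently, there is $c>0$ such that, for all small $\delta$,
$$
\mathbb P(|U|\le1)\ge\tfrac34,\qquad \mathbb P(V\le z_-+h_1/8)\ge c,\qquad \mathbb P(V\ge z_+-h_1/8)\ge c. \tag{6}
$$

**Step 2. The edges of $S$.** We claim that, for a large constant $C_0$ and $C_0\delta\le t\le h_1$,
$$
\mathbb P(S\le z_-+t)\gtrsim t^a, \tag{7}
$$
$$
\mathbb P(S\le z_--t)\lesssim\delta^2t^{a-2}, \tag{8}
$$
$$
\mathbb P(|S-z_--h|\le2t)\lesssim t\,h^{a-1}\qquad\text{if }12t\le h\le h_1. \tag{9}
$$
The mirror images at $z_+$, with exponent $b$, have the same proof. Write $Z'=Z-z_-$.

For (7), Chebyshev's inequality and (2) give
$$
\mathbb P(S_0\le z_-+t/2)\ge\mathbb P(D\le t/4)\,\mathbb P(Z'\le t/4)\gtrsim t^a .
$$
Now apply (5) and $t^{a/2}\ge t\ge C_0\delta$.

For (8), the event $S_0\le z_--t/2$ requires $D\ge t/2$ and $Z'\le D$. By (2), $\mathbb P(Z'\le x)\lesssim x^a$ for all $x>0$. The probability of the event is therefore at most a constant times $\mathbb E[D^a1_{\{D\ge t/2\}}]\lesssim\delta^2t^{a-2}$. Apply (5) again.

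For (9), consider the event $|S_0-z_--h|\le3t$. Given $(\mu,\lambda)$, it confines $Z'$ to an interval of length at most $6Mt$ whose points are within $h/4+D$ of $h$. There are three cases.

- If $D\le h/4$, the interval lies in $[h/2,3h/2]$. By (2), it has probability $\lesssim th^{a-1}$.
- If $h/4<D\le h_1$, its nonnegative part lies in $[0,6D]$. By (2), it has probability $\lesssim t^a+tD^{a-1}$. Integrating over this range of $D$ gives at most a constant times $t^a\delta^2h^{-2}+t\delta^2h^{a-3}\lesssim th^{a-1}$.
- The event $D>h_1$ has probability $\lesssim\delta^2\le th\le th^{a-1}$.

The last inequality also absorbs the additive error in (5). This proves (9).

**Step 3. The edges of $U$ and $V$.** Let $t_0=C_1\sqrt\ell\,\delta$ for a large constant $C_1$, and fix $t\in[t_0,h_1/2]$. Let $F_U$ and $F_V$ be the distribution functions of $U$ and $V$, and put
$$
m=\sup_u F_U(u)F_V(z_-+t-u).
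$$
On the event $S\le z_-+t$ we have $F_U(U)F_V(V)\le m$. The variables $F_U(U)$ and $F_V(V)$ are independent, and each is stochastically at least as large as a uniform variable on $[0,1]$. As in Fisher's combination of $p$-values, it follows that $\mathbb P(S\le z_-+t)\le m\log(e/m)$.

By (7), $m\log(e/m)\gtrsim t^a\ge\delta^2$. Since $m\log(e/m)\le2\sqrt m$, we get $\log(e/m)\lesssim\ell$, and so $m\gtrsim t^a/\ell$. The same argument applies at $z_+$. Hence there are points with $u_-+v_-=z_-+t$ and $u_++v_+=z_+-t$ such that
$$
\mathbb P(U\le u_-)\,\mathbb P(V\le v_-)\gtrsim t^a/\ell,\qquad \mathbb P(U\ge u_+)\,\mathbb P(V\ge v_+)\gtrsim t^b/\ell. \tag{10}
$$

By (8), $\mathbb P(U\le u_--2t)\,\mathbb P(V\le v_-)\lesssim\delta^2t^{a-2}$. Dividing by (10) gives
$$
\mathbb P(U\le u_--2t\mid U\le u_-)\le C\ell\delta^2/t^2\le\tfrac15, \tag{11}
$$
provided that $C_1$ is large. The same bound holds for $V$, and for both variables at their upper edges. Define
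$$
\begin{aligned}
p_-&=\mathbb P(u_--2t<U\le u_-), & p_+&=\mathbb P(u_+\le U<u_++2t),\\
q_-&=\mathbb P(v_--2t<V\le v_-), & q_+&=\mathbb P(v_+\le V<v_++2t).
\end{aligned}
$$
By (10) and (11), $p_-q_-\gtrsim t^a/\ell$ and $p_+q_+\gtrsim t^b/\ell$.

**Step 4. Pairing opposite edges.** By (6) and (8),
$$
c\,\mathbb P(U\le-h_1/4)\le\mathbb P(S\le z_--h_1/8)\lesssim\delta^2 .
$$
On the other hand, (10) gives $\mathbb P(U\le u_-)\gtrsim t^2/\ell\ge C_1^2\delta^2$. For large $C_1$ we conclude that $u_->-h_1/4$, and similarly $u_+<h_1/4$. Thus $h=u_+-u_-+t$ satisfies $h\le h_1$, and
$$
u_++v_-=z_-+h,\qquad u_-+v_+=z_+-h .
$$
By independence,
$$
p_+q_-\le\mathbb P(|S-z_--h|\le2t),\qquad p_-q_+\le\mathbb P(|S-z_++h|\le2t).
$$
If $h\ge12t$, then (9) and its mirror image yield
$$
\frac{t^{a+b}}{\ell^2}\lesssim(p_-q_-)(p_+q_+)=(p_+q_-)(p_-q_+)\lesssim t^2h^{a+b-2}.
$$
Because $a+b<2$, this gives $h\lesssim\Lambda t$ with $\Lambda=\ell^{2/(2-a-b)}$. The same bound is trivial if $h<12t$.

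By (11), $U$ lies in $(u_--2t,u_++2t)$ with probability at least $1-2C\ell\delta^2/t^2>1/2$. This interval has length $\lesssim\Lambda t$, and it contains a fixed median $u_0$ of $U$. Letting $t$ range over $[t_0,h_1/2]$, we obtain
$$
\mathbb P(|U-u_0|>x)\lesssim\omega^2/x^2\quad\text{for }0<x\le1,\qquad\text{where }\omega=\sqrt\ell\,\Lambda\delta\le\delta\ell^\gamma .
$$
Here the range $x\lesssim\Lambda t_0$ is trivial. Integrating gives $\mathbb E(|U-u_0|\wedge1)\lesssim\omega$.

**Step 5. Location and scale.** By (6), $|u_0|\le1$. Put $A=z^*+3$. By (6) and (8),
$$
\mathbb P(|u_0+V|>A)\le\mathbb P(|V|>A-1)\le2\,\mathbb P(|S|>A-2)\lesssim\delta^2 .
$$
For $k=1,2$, let $\varphi(z)$ be the $k$th power of $z$ after clipping $z$ to $[-A,A]$. This function is bounded and Lipschitz. We make four comparisons.

- By Cauchy–Schwarz and the last display, $|\mathbb E(u_0+V)^k-\mathbb E\varphi(u_0+V)|\lesssim\delta$.
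- By Step 4, $|\mathbb E\varphi(u_0+V)-\mathbb E\varphi(S)|\lesssim\omega$.
- By (5), the Lévy distance between $S$ and $S_0$ is at most $3\delta$. Their distribution functions thus differ by $O(\delta)$ in $\mathcal L_1[-A,A]$, and $|\mathbb E\varphi(S)-\mathbb E\varphi(S_0)|\lesssim\delta$.
- Finally, $|\mathbb E\varphi(S_0)-\mathbb EZ^k|\lesssim\mathbb ED\lesssim\delta$.

Taking $k=1$ gives $|u_0|\lesssim\omega$. Taking $k=2$ gives $|u_0^2+\mathbb EV^2-1|\lesssim\omega$. The claim follows. ∎

### A.2 Proofs of Theorems 1 and 2, Proposition 1 and Remark 1

**Proof of Theorem 1.** On $\Omega_n$, the true law is among those considered in Step 4 of Section 2.2. The conditional probability of missing the target is then at most $\alpha-\alpha/n$. Lemma 1 completes the proof. ∎

For the bounds on length, we condition on the data and use the following notation. Given $Q\in\mathcal M$, choose $\bar g\in\mathcal G_n$ with $\|\bar g-g_Q\|_\infty\le\delta_n$. Put $\rho=\rho_{\bar g}(X)$, which takes values in $T=[\sigma_0/\sigma_1,\sigma_1/\sigma_0]$.

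Under $P$ we have $R=\mu+\lambda\varepsilon$, where
$$
\mu=\frac{f^*-\hat f}{\sqrt{\hat g}}(X),\qquad\lambda=\sqrt{\frac{g^*}{\hat g}}(X)\in T,\qquad \mathbb E\mu^2+\mathbb E(\lambda-1)^2\lesssim r_n^2 . \tag{12}
$$
Under $Q$ we have $R=U+\rho'\varepsilon'$, where
$$
U=\frac{f_Q-\hat f}{\sqrt{\hat g}}(X),\qquad\rho'=\sqrt{\frac{g_Q}{\hat g}}(X)\in T,\qquad|\rho'-\rho|\lesssim\delta_n . \tag{13}
$$
The error $\varepsilon'$ is independent of $X$, with mean $0$, variance $1$ and fourth moment at most $\kappa/\sigma_0^4$.

**Proof of Theorem 2(a).** Consider any sequence of sample sizes $n\to\infty$, deterministic pilots with $r_n\to0$, and laws $Q_n\in\mathcal M$ satisfying (4). By Lemma 1, it suffices to show that $U\to0$ and $\rho\to1$ in $Q_n$-probability.

Under $P$, $R-\varepsilon\to0$ in probability, and $\varepsilon$ is independent of $\rho$. Along a subsequence, $(\rho,R)$ therefore converges in law to a product $\nu\otimes F$. By (4), the probabilities of grid rectangles under $P$ and $Q_n$ differ by at most $4\eta_n$. So $(\rho,R)$ has the same limit under $Q_n$.

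By (13), $(U,\rho,\varepsilon')$ is tight under $Q_n$. In any subsequential limit, $\varepsilon'$ is independent of $(U,\rho)$ and has mean $0$ and variance $1$. Moreover, $U+\rho\varepsilon'$ has law $F$ given $\rho$. Thus, for $\nu$-almost every $s\in T$,
$$
F=\mathrm{Law}(U\mid\rho=s)*\mathrm{Law}(s\varepsilon'). \tag{14}
$$
The second factor is nondegenerate, so the first is a point mass. Comparing means and variances gives $U=0$ and $s=1$. ∎

**Proof of Theorem 2(b).** Write $\varepsilon=W+V$ in law, with independent nonconstant summands. Both have finite fourth moments. Center them, and label them so that $v=\mathbb EV^2\in[1/2,1)$. By Jensen's inequality, $\mathbb EV^4\le\mathbb E\varepsilon^4$. By regularity and (G2), $vg^*\in\mathcal G$.

Lemma 2 therefore applies with $\Gamma(\cdot\,|x,w)$ equal to the law of $f^*(x)+\sqrt{g^*(x)}(w+V)$, and the resulting data have law $P$.

An honest interval for the variance must contain both $g^*(X)$ and $vg^*(X)$ with probability at least $1-2\alpha$. Its length is then at least $(1-v)\sigma_0^2$.

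For the mean, choose $u>0$ with $q=\mathbb P(|W|\ge u)>0$. Since $W$ is independent of $X$ and the data,
$$
\alpha\ge\mathbb P\big(f^*(X)+\sqrt{g^*(X)}\,W\notin C_n(X)\big)\ge q\,\mathbb P\big(f^*(X)\in C_n(X),\ |C_n(X)|<\sigma_0u\big).
$$
Hence $\mathbb P(|C_n(X)|<\sigma_0u)\le2\alpha/q$. Take $c=\min\{\sigma_0u,\ q/2,\ (1-v)\sigma_0^2\}$. ∎

**Proof of Proposition 1.** Put $\tau^2=\sigma^2-\sigma_0^2$. Apply Lemma 2 with $W\sim N(0,\tau^2)$ and $\Gamma(\cdot\,|x,w)=N(f^*(x)+w,\sigma_0^2)$. This gives
$$
1-\alpha\le\mathbb E\big[2\Phi\big(|C_n(X)|/(2\tau)\big)-1\big].
$$
The lower bound follows from Jensen's inequality.

For the upper bound, note that the derivation of (14) did not use indecomposability. Every factor of a normal law is normal or degenerate (Cramér, 1936). So in any limit, $U$ is $N(0,1-\rho^2)$ given $\rho$. Since the constant $\hat g$ tends to $\sigma^2$, we also have $\rho\ge\sigma_0/\sigma$ in the limit. For every $x>\Delta^*$, the portmanteau theorem yields
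$$
\limsup_n Q_n\big(|f_{Q_n}-\hat f|\ge x\big)\le2\{1-\Phi(x/\tau)\}<\alpha .
$$
Together with Lemma 1, this shows that $\mathbb P(\hat\Delta_f>x)\to0$. ∎

**Proof of Remark 1.** Let $P$ be regular with arcsine errors, so that $\varepsilon=\sqrt2\cos\Psi$ with $\Psi$ uniform on $[0,\pi]$. This law is indecomposable. For each enlarged model we give a variable $W$ to which Lemma 2 applies, with $\mathbb E(\varepsilon|W)$ nonconstant. The argument for Theorem 2(b) then rules out vanishing length for small $\alpha$.

- If the variance may be zero, take $W=\varepsilon$.
- If $\mathcal G$ contains all measurable functions with values in $[\sigma_0^2,\sigma_1^2]$, write $\Psi=W-\xi\pi/4$. Here $W$ is uniform on $[\pi/4,3\pi/4]$ and $\xi$ is an independent random sign. Then $\varepsilon=\cos W+\xi\sin W$, and $\sin^2W\in[1/2,1]$.
- If the law of the standardized error may depend on $x$, let $W=\pm1/\sqrt2$ with equal probabilities. Given $W=w$, draw $\varepsilon$ from $(1+wz)F(dz)$. This law has mean $w$, variance $1/2$ and fourth central moment $3/4<\mathbb E\varepsilon^4$. ∎

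### A.3 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Work on $\Omega_n$, fix $Q\in\widehat{\mathcal M}$, and use the notation of (12) and (13). All bounds below are uniform in $Q$. Recall that $\alpha-\alpha/n\ge\alpha/2$.

**Step 1. Preliminary bounds.** Since $\lambda\varepsilon$ is bounded, (4) and (12) give, for $x$ above a constant $C_1$,
$$
Q(|R|>x)\le2P(|R|>x-1)+16\eta_n^2\lesssim r_n^2/x^2+\delta_n^2 . \tag{15}
$$
By (13) and Chebyshev's inequality, $Q(|U|>2x)\lesssim(1+r_n^2)/x^2+\delta_n^2$. Hence $\hat\Delta_f\lesssim1+r_n$ for $n\ge n_0$. Also $\hat\Delta_g\le\sigma_1^2$. We may therefore assume that $r_n(\log n)^{8/(2-a-b)}$ is below a small constant.

By (15), there is a covariate value $x_0$ with $Q(|R|>C_1\mid X=x_0)\lesssim r_n^2$. So $\varepsilon'$ lies in a fixed interval of bounded length with probability $1-O(r_n^2)$. This interval meets $[-2,2]$, by Chebyshev's inequality. Thus, for a constant $C_2$,
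$$
Q(|\varepsilon'|>C_2)\lesssim r_n^2 . \tag{16}
$$

**Step 2. Conditioning on the scale.** Let $I$ be a bounded grid interval with $\pi=Q(\rho\in I)>0$, and let $s\in I\cap T$. We claim that
$$
\mathbb E_Q\big(|U|\wedge1\mid\rho\in I\big)+|s-1|\le L_n\Big(\frac{r_n}{\sqrt\pi}+|I|\Big),\qquad L_n=C\log^\gamma n . \tag{17}
$$

Put $\delta=C_3(r_n/\sqrt\pi+|I|)$ for a large constant $C_3$. If $\delta>1$, the claim is trivial. Otherwise, (4) shows that $\pi'=P(\rho\in I)$ satisfies $|\sqrt{\pi'}-\sqrt\pi|\le2\eta_n\le\sqrt\pi/2$.

Let $P_I$ and $Q_I$ denote the laws conditioned on $\rho\in I$. For every grid interval $J$, (4) gives
$$
\big|\sqrt{Q_I(R\in J)}-\sqrt{P_I(R\in J)}\big|\le\frac{2\eta_n}{\sqrt\pi}+\frac{|\sqrt{\pi'}-\sqrt\pi|}{\sqrt\pi}\le\frac{4\eta_n}{\sqrt\pi}. \tag{18}
$$

We now verify the hypotheses of Lemma 3. The conditioning involves only $X$, so it preserves the laws of the errors and their independence from $X$.

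- Let $S_0$ be $R$ under $P_I$. By (12), $\mathbb E_{P_I}[\mu^2+(\lambda-1)^2]\lesssim r_n^2/\pi$. This is at most $\delta^2$ when $C_3$ is large.
- Let $S=U+V$ under $Q_I$, where $V=s\varepsilon'$. Then $U$ and $V$ are independent, and $V$ satisfies the moment conditions for a constant $M$.
- By (13) and (16), $|S-R|\le\delta/2$ outside an event of $Q_I$-probability $O(r_n^2)$. Enlarging an interval to a grid interval moves each endpoint by at most $1/n\le\delta/2$. So (18) implies (5).

Since $\delta\ge n^{-1/2}$ and $\sqrt{\mathbb EV^2}=s$, Lemma 3 gives (17).

**Step 3. The variance.** Let $x\ge2L_nr_n$. Cover $\{s\in T:x\le|s-1|<2x\}$ by $O(L_n)$ grid intervals that meet this set and have length at most $x/(2L_n)$. By (17), each has $Q(\rho\in I)\le4L_n^2r_n^2/x^2$. Summing over these intervals, and then over $x,2x,4x,\dots$, we obtain
$$
Q(|\rho-1|\ge x)\lesssim L_n^3r_n^2/x^2 .
$$
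Take $x=C_4L_n^{3/2}r_n$, with $C_4$ so large that this probability is at most $\alpha/4$. Since $|g_Q-\hat g|\le\sigma_1^2|\rho^2-1|+\delta_n$, we conclude that $\hat\Delta_g\lesssim x$.

**Step 4. The mean.** Apply (17) to a grid interval $I\supset[1-x,1+x]$ of length at most $4x$. Then $\pi\ge1-\alpha/4$, and
$$
\mathbb E_Q(|U|\wedge1\mid\rho\in I)\le6L_nx .
$$
By the reduction in Step 1, $24L_nx/\alpha<1$. Markov's inequality gives $Q(|U|>24L_nx/\alpha)\le\alpha/2$. Since $|f_Q-\hat f|\le\sigma_1|U|$, it follows that $\hat\Delta_f\lesssim L_n^{5/2}r_n$. Finally, $5\gamma/2\le8/(2-a-b)$. ∎

**Proof of Corollary 1.** On a bounded cube, a Hölder ball of $K$-variate, $p$-smooth functions has supremum norm entropy $O(\delta^{-K/p})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The components are uniformly bounded and Lipschitz, and there are finitely many composition patterns. The entropy of $\mathcal G$ is therefore $O(\max_{\mathcal P_2}\delta^{-K/p})$. So (G1) holds, and we can take $\delta_n\asymp\psi_n^{1/2}$. Property (G2) follows by rescaling the outermost component.

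Clipping $\hat g$ to $[\sigma_0^2,\sigma_1^2]$ does not increase its error. The weights can be rounded to rationals while changing each network by at most $1/n$ uniformly. The claim now follows from (3) and Theorems 1 and 3. ∎

### A.4 Proof of Theorem 4

We use a category argument, in the spirit of Parthasarathy et al. (1962). It produces an indecomposable law that is very well approximated by decomposable ones.

For a large constant $K$, let $\mathcal D$ be the set of probability densities $p$ that vanish outside $[0,1]\cup[4,6]\cup[9,10]$ and satisfy
$$
\frac{p(x)}{x^{a-1}},\ \frac{p(10-x)}{x^{b-1}}\in[1/K,K]\qquad\text{for almost all }x\in(0,1/2].
$$
This is a nonempty complete metric space in the $\mathcal L_1$ distance. Its members have edges of order $(a,b)$.

Let $\mathcal D_0$ consist of the members that are continuous on $(0,10)$, vanish near $1,4,6,9$, and have both ratios equal to $1$ near $x=0$ and strictly inside $(1/K,K)$ on $(0,1/2]$. Approximation by continuous functions shows that $\mathcal D_0$ is dense in $\mathcal D$.

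**Step 1. Indecomposable members are generic.** Let $\mathcal E_k$ be the set of laws on $[0,10]$ that are convolutions of two laws with variances at least $1/k$. The factors can be taken on $[0,10]$, so $\mathcal E_k$ is weakly closed.

For $p\in\mathcal D_0$ and small $\theta>0$, consider the law that has density $(1-\theta)p$ together with atoms of mass $\theta/2$ at $4$ and $6$. It has exactly two atoms. In any factorization, one factor therefore has a single atom, which we place at $0$, and the other has atoms at $4$ and $6$. If $u$ is in the support of the first factor, then $u+4$ and $u+6$ both lie in $[0,1]\cup[4,6]\cup[9,10]$. This forces $u=0$, so the law is indecomposable.

Now spread the two atoms over sufficiently short subintervals of $[4,6]$. This gives a member of $\mathcal D\setminus\mathcal E_k$ within $2\theta$ of $p$. Hence $\mathcal D\setminus\mathcal E_k$ is open and dense.

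**Step 2. Members with a small factor are dense.** Suppose first that $a+b>2$, and let $B\sim\mathrm{Beta}(a/2,b/2)$. For $p\in\mathcal D_0$, let $V_h$ be independent of $B$, with density proportional to
$$
p(x)\,(1+h/x)^{a/2}\,\big(1+h/(10-x)\big)^{b/2}.
$$
The normalizing constant tends to $1$ as $h\to0$. On a fixed neighborhood of $0$, the density of $V_h+hB$ is $(1+o(1))h^{a-1}q(x/h)$, uniformly in $x$, where
$$
q(y)=\mathbb E\big[(y-B)^{a/2-1}(y-B+1)^{a/2}\,1_{\{B<y\}}\big].
$$

We have $q(y)\asymp y^{a-1}$ on $(0,\infty)$, with constants depending only on $(a,b)$. For $y\le1/2$ this is a beta integral, and for $y\ge2$ it is immediate. On $[1/2,2]$ the lower bound is clear. For the upper bound there, the singularity of the integrand at $y\wedge1$ has exponent at least
$$
\min(a/2-1,0)+\min(b/2-1,0),
$$
which exceeds $-1$ because $a,b>0$ and $a+b>2$.

The upper edge is symmetric. On compact subsets of $(0,10)$, the densities converge uniformly to $p$. Thus, if $K$ was chosen large in terms of $(a,b)$, the density of $10(V_h+hB)/(10+h)$ belongs to $\mathcal D$ for small $h$. It tends to $p$ in $\mathcal L_1$ by Scheffé's lemma.

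If $a=b=1$, the same conclusion holds with $V_h\sim p$ and $B\sim\mathrm{Bernoulli}(1/2)$.

**Step 3. Choice of $F$.** Put $\tau_n'=\max(\sqrt{\tau_n},n^{-1/4})$. Let $\mathcal O_k$ be the set of $p\in\mathcal D$ for which there are $n\ge k$, $h\in[\tau_n',1/k]$ and $\tilde p\in\mathcal D$ such that $\|p-\tilde p\|_1<n^{-2}$ and the law of $hB$ is a factor of $\tilde p$. This set is open, and it is dense by Step 2.

By Baire's theorem, some $p$ belongs to $\mathcal O_k\setminus\mathcal E_k$ for all $k$. Let $F$ be its standardization. Then $F$ is indecomposable and has edges of order $(a,b)$.

**Step 4. The lower bound.** Let $\varsigma$ be the standard deviation of $p$. Along a sequence $n\to\infty$, $F$ is within $n^{-2}$ in total variation of the law of a uniformly bounded sum $W+V$. Here $W$ and $V$ are independent, $V$ is centered, and $W$ is a translate of $hB/\varsigma$, with $\tau_n'\le h\to0$.

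The second and fourth central moments of $W+V$ are within $O(n^{-2})$ of those of $F$. Removing $W$ lowers each of them by at least a constant times $h^4\ge1/n$. For large $n$ in the sequence, it follows that $1/2\le\mathbb EV^2\le1$ and $\mathbb EV^4\le\mathbb E\varepsilon^4$.

As in the proof of Theorem 2(b), Lemma 2 now applies to data with errors $W+V$. For such data, an honest interval contains $f^*(X)+\sqrt{g^*(X)}\,W$ with probability at least $1-\alpha$. There is $c>0$ such that, given $X$, any interval shorter than $ch$ contains this variable with probability at most $1/2$. Therefore $|C_n(X)|\ge ch$ with probability at least $1/2-\alpha$.

Replacing these data by data from $P$ changes the probability by at most $2n\cdot n^{-2}$. Since $ch\ge c\sqrt{\tau_n}\ge\tau_n$ for large $n$, the theorem follows. ∎
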